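\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Am}{\mathbf A}
\newcommand{\At}{\widetilde{\mathbf A}}
\newcommand{\Bm}{\mathbf B}
\newcommand{\Dm}{\mathbf D}
\newcommand{\Gm}{\mathbf G}
\newcommand{\Hm}{\mathbf H}
\newcommand{\Id}{\mathbf I}
\newcommand{\Km}{\mathbf K}
\newcommand{\Om}{\mathbf O}
\newcommand{\Pm}{\mathbf P}
\newcommand{\Sm}{\mathbf S}
\newcommand{\Tm}{\mathbf T}
\newcommand{\Um}{\mathbf U}
\newcommand{\Xm}{\mathbf X}
\newcommand{\Ym}{\mathbf Y}
\newcommand{\Zm}{\mathbf Z}
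\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\ev}{\mathbf e}
\newcommand{\gv}{\mathbf g}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\xv}{\mathbf x}
\newcommand{\gam}{\boldsymbol\gamma}
\newcommand{\xiv}{\boldsymbol\xi}
\newcommand{\zev}{\boldsymbol\zeta}
\newcommand{\FA}{\mathrm F_{\Am}}
\newcommand{\FB}{\mathrm F_{\Bm}}
\newcommand{\RA}{\mathrm R_{\Am}}
\newcommand{\cO}{\mathcal O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\aseq}{\overset{\rm a.s.}{=}}
\DeclareMathOperator{\tr}{tr}

\title{Inverse of a Sum of Random Matrices:\\ A Symmetry Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Am,\Bm\in\RR^{N\times N}$ be positive definite, possibly random, and let $\Om$ be an independent Haar orthogonal matrix. Suppose that, almost surely, the spectra of $\Am$ and $\Bm$ stay in a compact subset of $(0,\infty)$ and their empirical distributions have deterministic limits. Under these hypotheses, \c{C}akmak and Opper proved two laws comparing $\Gm=(\Om^\top\Am\Om+\Bm)^{-1}$ with the inverse of $\Dm=\Bm-z^\star\Id$, for an explicit scalar $z^\star$. We give short proofs of both.

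First, $\vv^\top(\Gm-\Dm^{-1})\uv\to0$ almost surely, simultaneously for any $e^{o(N)}$ pairs of unit vectors such that $\Om$ is independent of $\Am$, $\Bm$ and these vectors jointly. This contains their law for test matrices with polynomially many rank-one terms.

Second, if $\uv$ is a unit vector and $\Om$ is independent of $(\Am,\Bm,\uv)$, then on an extension of the probability space there are standard Gaussian vectors $\gv_N$, independent of $(\Am,\Bm,\uv)$, with
\[
\lim_{N\to\infty}\Bigl\|\Dm(\Gm-\Dm^{-1})\Dm\uv-\sqrt{\tau/N}\,\gv_N\Bigr\|\aseq0
\]
for an explicit constant $\tau$.

The original proof analyzes an auxiliary dynamics. Ours rounds the spectrum of $\Bm$, which makes the error vector exactly rotation invariant in each of $\cO(\sqrt N)$ subspaces. Only its length in each subspace remains to be found, and this comes from differentiating the mean of $\Gm$ with respect to $\Bm$. The vector $\gv_N$ is given by an explicit formula.
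\end{abstract}

\section{Introduction}
This paper concerns the approximation
\[
(\Om^\top\Am\Om+\Bm)^{-1}\approx(\Bm-z^\star\Id)^{-1},
\]
in which $\Am$ and $\Bm$ are large positive definite matrices, $\Om$ is a Haar orthogonal matrix independent of them, and $z^\star$ is a scalar. The right-hand side does not involve $\Om$ and is cheap to evaluate for diagonal $\Bm$, which makes it useful in iterative inference algorithms (see the discussion in \cite{CO}).

Such approximations are the matrix form of subordination in free probability \cite{Biane}. Pastur and Vasilchuk \cite{PV} derived the underlying equations from the invariance of Haar measure. For Haar unitary matrices and a non-real spectral parameter, Kargin \cite[Theorem~1.2]{Kargin} bounded the error of the mean resolvent in spectral norm. Related estimates appear in \cite{BBCF}, entrywise laws on the optimal scale in \cite{BES}, and the case of a projection $\Am$ in \cite[Theorem~2.17]{CL}.

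\c{C}akmak and Opper \cite{CO} recently proved two laws for this approximation under Assumption~\ref{as1} below. One tests the error against sums of polynomially many rank-one matrices. The other says that the suitably weighted error, applied to a unit vector, is close in Euclidean norm to an isotropic Gaussian vector. Theirs is the only proof of the second law that we know of. It approximates the error vector by the iterates of a linear recursion and removes $\Om$ from the recursion by the method of \cite{Lu}. It then controls the resulting Cholesky factors by induction, shows that a covariance recursion contracts, and returns to the original variables through a transfer theorem. Limiting spectra that are point masses need separate arguments.

We prove both laws, under the same hypotheses, without any of these steps. Two classical theorems are quoted. One is concentration of measure on $\mathrm{SO}(N)$. The other is asymptotic freeness, which serves only to identify the constants $\chi$ and $\eta$ in the statements.

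\subsection{Proof Strategy: A Symmetry Argument}
Write
\begin{equation}\label{defs}
\At\doteq\Om^\top\Am\Om,\qquad \Gm\doteq(\At+\Bm)^{-1},\qquad \Dm\doteq\Bm-z^\star\Id,\qquad \Gam\doteq\Dm\Gm\Dm-\Dm .
\end{equation}
The vector to be compared with a Gaussian is $\Gam\uv=\Dm(\Gm-\Dm^{-1})\Dm\uv$. Regard $\Am,\Bm,\uv$ as fixed. The law of $\Gam\uv$ is invariant under every orthogonal matrix that commutes with $\Bm$ and fixes $\uv$.

If $\Bm$ has simple spectrum, this group may be trivial. However, $\Gam$ is a Lipschitz function of $\Bm$, so we may round the eigenvalues of $\Bm$ to multiples of $N^{-1/2}$. After rounding, $\RR^N$ splits into $\cO(\sqrt N)$ blocks that can be rotated separately, plus a remainder of dimension $\cO(\sqrt N)$. In each block we keep the direction of $\Gam\uv$ and replace its length by that of an independent Gaussian vector. With the remainder resampled as well, the result is exactly Gaussian.

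This replacement moves the vector very little if the block lengths were already close to the Gaussian ones. By concentration, it is enough to check this in expectation, and we show that
\[
\EE\Gam=o(1),\qquad \EE[\Gam\Tm\Gam]=\frac{\tau\tr\Tm}{N}\,\Id+o(1)
\]
for bounded symmetric $\Tm$. The first estimate follows from the invariance of Haar measure and already gives the deterministic equivalent law. The second follows from the first by differentiation in $\Bm$.

Each tool has precedents. The proof of the first estimate is the argument of \cite{PV,Kargin}, written for the orthogonal group and a real spectral parameter, and we claim no new idea for the deterministic equivalent law. Obtaining two-resolvent formulas by differentiation is standard for sample covariance matrices; see, e.g., \cite{HMRT,Louart}. Rotation invariance on a single subspace has been used to show that eigenvectors have Gaussian fluctuations \cite{GLM,LCC}. Our contribution is to create such a symmetry for a general $\Bm$ by rounding, and so to reduce the Gaussian law to the classical first-moment estimate.

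\subsection{Main Results}
\begin{assumption}\label{as1}
For each $N$, the matrices $\Am=\Am_N$ and $\Bm=\Bm_N$ are real symmetric, positive definite and of size $N\times N$. They may be random and mutually dependent. Almost surely, their empirical eigenvalue distributions converge weakly to deterministic laws $\FA$ and $\FB$, and
\[
\limsup_{N\to\infty}\,\max\bigl\{\norm{\Am},\norm{\Am^{-1}},\norm{\Bm},\norm{\Bm^{-1}}\bigr\}<\infty .
\]
\end{assumption}

Let $\mathrm F\doteq\FA\boxplus\FB$ be the free additive convolution, and let $\RA$ be the R-transform of $\FA$ (Definition~\ref{defR}). The constants in the two laws are
\begin{gather*}
\chi\doteq\int x^{-1}\,\mathrm{dF}(x),\qquad \eta\doteq\int x^{-2}\,\mathrm{dF}(x),\\
z^\star\doteq-\RA(-\chi),\qquad r\doteq\RA'(-\chi),\qquad \tau\doteq r(1+\eta r).
\end{gather*}
Proposition~\ref{moments} shows that they are well defined, with $z^\star<0$ and $\tau\ge0$. Throughout, $\Om=\Om_N$ is Haar distributed on $\mathrm O(N)$. Independence is required for each $N$ separately, and the dependence across different $N$ is arbitrary.

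\begin{theorem}[Deterministic Equivalent Law]\label{th1}
Suppose that Assumption~\ref{as1} holds. Let $n_N$ be positive integers with $\log n_N=o(N)$, and let $\mathcal M=\{\uv_i,\vv_i\}_{i\le n_N}$ be any family of possibly random unit vectors such that $\Om$ is independent of $(\Am,\Bm,\mathcal M)$. Then
\begin{equation}\label{maxlaw}
\lim_{N\to\infty}\,\max_{i\le n_N}\bigl|\vv_i^\top(\Gm-\Dm^{-1})\uv_i\bigr|\aseq0 .
\end{equation}
In particular, take $n_N=\lfloor N^q\rfloor$ with $q\in[0,C]$ for a constant $C$, and $\Km=\sum_{i\le n_N}\lambda_i\uv_i\vv_i^\top$ with $\limsup_{N}\max_i|\lambda_i|<\infty$ almost surely. Then
\begin{equation}\label{tracelaw}
\lim_{N\to\infty}\frac1{N^q}\tr\Bigl(\Km\bigl[(\Om^\top\Am\Om+\Bm)^{-1}-(\Bm-z^\star\Id)^{-1}\bigr]\Bigr)\aseq0 .
\end{equation}
\end{theorem}

\begin{theorem}[Gaussian Law]\label{th2}
Suppose that Assumption~\ref{as1} holds, and let $\uv$ be a possibly random unit vector such that $\Om$ is independent of $(\Am,\Bm,\uv)$. On an extension of the probability space there are vectors $\gv_N\sim\mathcal N(\mathbf 0,\Id)$, independent of $(\Am,\Bm,\uv)$, for which
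\[
\lim_{N\to\infty}\Bigl\|(\Bm-z^\star\Id)\bigl[(\Om^\top\Am\Om+\Bm)^{-1}-(\Bm-z^\star\Id)^{-1}\bigr](\Bm-z^\star\Id)\uv-\sqrt{\frac\tau N}\,\gv_N\Bigr\|\aseq0 .
\]
\end{theorem}

Statement \eqref{tracelaw} and Theorem~\ref{th2} are Theorems~1 and~2 of \cite{CO}, where the probability space is also extended. Here the extension consists of one standard Gaussian vector $\xiv=\xiv_N\in\RR^N$ for each $N$, independent of everything else.

\subsection{Organization}
Section~\ref{sec:main} deduces both theorems from the two moment estimates, which are stated as Proposition~\ref{moments}. Section~\ref{sec:moments} proves that proposition. Section~\ref{sec:outlook} records a by-product and the limits of the method.

\subsection{Notations}
We write $\phi_N(\Xm)\doteq N^{-1}\tr\Xm$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_{\rm F}$ for the Frobenius norm. For matrices, $\cO(\cdot)$ and $o(\cdot)$ refer to the spectral norm. Equality in law is written $\eqd$.

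\section{The Proofs of the Main Results}\label{sec:main}
We use the sign convention of \cite{CO} for the R-transform.

\begin{definition}\label{defR}
Put $\mu\doteq\int x^{-1}\,\mathrm d\FA(x)$. The function $s_{\Am}(z)\doteq\int(x-z)^{-1}\,\mathrm d\FA(x)$ is smooth on $(-\infty,0)$, has positive derivative, and maps this interval onto $(0,\mu)$. With $z_{\Am}$ its inverse, the R-transform is the smooth function
\[
\RA(-s)\doteq z_{\Am}(s)+\frac1s,\qquad 0<s<\mu .
\]
\end{definition}

\subsection{The Reduction to Deterministic Data}
By the \emph{data} $\Theta_N$ we mean $(\Am,\Bm,\mathcal M)$ in Theorem~\ref{th1} and $(\Am,\Bm,\uv)$ in Theorem~\ref{th2}. A deterministic sequence of data is \emph{admissible} if the eigenvalue distributions of $\Am$ and $\Bm$ converge to $\FA$ and $\FB$ and all their eigenvalues lie in one interval $[m,M]\subset(0,\infty)$. By Assumption~\ref{as1}, almost every realization of the data is admissible, with $m$ and $M$ depending on the realization.

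Call a sequence of random variables $Y_N$ \emph{negligible} if $\PP(|Y_N|>\epsilon)=o(N^{-2})$ for every $\epsilon>0$. Sums of two negligible sequences are negligible.

\begin{lemma}\label{reduction}
Let $Y_N$ be a Borel function of $(\Theta_N,\Om,\xiv)$. If $Y_N$ is negligible whenever the data form an admissible deterministic sequence, then $Y_N\to0$ almost surely for the random data.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. Since $(\Om,\xiv)$ is independent of $\Theta_N$, the probability $p_N\doteq\PP(|Y_N|>\epsilon\mid\Theta_N)$ is obtained by freezing the data. Hence, almost surely, $p_N\le N^{-2}$ for all large $N$. The event $\{|Y_N|>\epsilon,\ p_N\le N^{-2}\}$ has probability at most $N^{-2}$, so by the Borel--Cantelli lemma it occurs only finitely often. Thus $|Y_N|\le\epsilon$ for all large $N$, almost surely.
\end{proof}

From now on the data are deterministic and admissible, unless stated otherwise. Implied constants may depend on this sequence, but not on $N$ or on the value of $\Om$.

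\subsection{The Concentration Inequality}
We use the Gromov--Milman inequality \cite{GM}; see \cite[Theorem~5.17]{Meckes}. It provides an absolute constant $c_0>0$ with the following property. If $N\ge3$, $\Om$ is Haar distributed on $\mathrm{SO}(N)$, and $h:\mathrm{SO}(N)\to\RR$ is $L$-Lipschitz for $\norm{\cdot}_{\rm F}$, then
\begin{equation}\label{GM}
\PP\bigl(|h(\Om)-\EE h(\Om)|>\epsilon\bigr)\le2\exp(-c_0N\epsilon^2/L^2),\qquad\epsilon>0 .
\end{equation}

\begin{lemma}\label{conc}
Let $f_1,\dots,f_n$ be real functions of $\At$ that are $L$-Lipschitz for the spectral norm, with $L$ independent of $N$. Then $\EE|f_i-\EE f_i|=\cO(N^{-1/2})$. If moreover $\log n=o(N)$ and $\max_i|\EE f_i|\to0$, then $\max_i|f_i|$ is negligible.
\end{lemma}
\begin{proof}
Let $\Sm$ be the reflection along an eigenvector of $\Am$. The map $\Om\mapsto\Sm\Om$ exchanges the two components of $\mathrm O(N)$ and leaves $\At$ unchanged, so we may take $\Om$ Haar distributed on $\mathrm{SO}(N)$. As a function of $\Om$, each $f_i$ is $2ML$-Lipschitz for $\norm{\cdot}_{\rm F}$. By \eqref{GM}, $\PP(|f_i-\EE f_i|>\epsilon)\le2e^{-cN\epsilon^2}$ with $c=c_0/(2ML)^2$. Integrating over $\epsilon$ gives the first claim, and a union bound gives the second.
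\end{proof}

We have $\norm{\Gm}\le1/(2m)$, and the identity $\Xm^{-1}-\Ym^{-1}=\Xm^{-1}(\Ym-\Xm)\Ym^{-1}$ shows that $\Gm$ is Lipschitz in $\At+\Bm$ with constant $1/(2m)^2$. Hence any product of a fixed number of factors $\Gm$, $\At$ and bounded deterministic matrices is Lipschitz in $\At$, uniformly in $N$. So are its normalized trace and its bilinear forms on unit vectors. This covers all our uses of Lemma~\ref{conc}.

\subsection{The First Two Moments}
\begin{proposition}\label{moments}
For admissible data we have $0<\chi<\mu$ and $z^\star<0$. Moreover, with $\Tm$ ranging over symmetric matrices,
\begin{gather}
\norm{\EE\Gm-\Dm^{-1}}\to0,\label{first}\\
\sup_{\norm{\Tm}\le1}\bigl\|\EE[\Gam\Tm\Gam]-\tau\phi_N(\Tm)\Id\bigr\|\to0 .\label{second}
\end{gather}
\end{proposition}
The proof is in Section~\ref{sec:moments}. Since $\Gam$ is symmetric, \eqref{second} with $\Tm=\Id$ shows that $\tau\ge0$.

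\subsection{The Gaussian Coupling}
Consider an orthogonal decomposition $\RR^N=W_0\oplus W_1\oplus\dots\oplus W_k$ with projections $\Pm_0,\dots,\Pm_k$. Let $\mathcal U$ be the compact group of orthogonal matrices that fix $W_0$ pointwise and preserve each $W_j$. We measure how far the block lengths of a vector $\xv$ are from the Gaussian ones by
\begin{equation}\label{defS}
S(\xv)\doteq\sum_{j=0}^k\Bigl|\norm{\Pm_j\xv}^2-\tau\phi_N(\Pm_j)\Bigr|
=\max_{\Tm\in\mathcal T}\bigl(\xv^\top\Tm\xv-\tau\phi_N(\Tm)\bigr),
\end{equation}
where $\mathcal T$ consists of the at most $2^{k+1}$ matrices $\pm\Pm_0\pm\dots\pm\Pm_k$.

\begin{lemma}\label{coupling}
Let $\gam$ be a random vector with $\Um\gam\eqd\gam$ for all $\Um\in\mathcal U$, and let $\xiv\sim\mathcal N(\mathbf 0,\Id)$ be independent of $\gam$. Define
\begin{equation}\label{defg}
\gv\doteq\Pm_0\xiv+\sum_{j=1}^k\norm{\Pm_j\xiv}\,\frac{\Pm_j\gam}{\norm{\Pm_j\gam}},
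\end{equation}
where the $j$th summand is read as $\Pm_j\xiv$ if $\Pm_j\gam=\mathbf 0$. Then $\gv\sim\mathcal N(\mathbf 0,\Id)$ and, with $\zev\doteq\sqrt{\tau/N}\,\xiv$,
\begin{equation}\label{dist}
\bigl\|\gam-\sqrt{\tau/N}\,\gv\bigr\|^2\le2S(\gam)+2S(\zev)+4\tau\phi_N(\Pm_0).
\end{equation}
\end{lemma}
\begin{proof}
For $\Um\in\mathcal U$, replacing $(\gam,\xiv)$ by $(\Um\gam,\Um\xiv)$ preserves the joint law and turns $\gv$ into $\Um\gv$. Hence $\Um\gv\eqd\gv$. Also, $\gv$ and $\xiv$ have the same component in $W_0$ and the same length in each $W_j$, so they lie on the same orbit of $\mathcal U$. For a bounded Borel function $f$, let $\bar f(\xv)$ be the Haar average of $f(\Um\xv)$ over $\Um\in\mathcal U$. This average is constant on orbits, so
\[
\EE f(\gv)=\EE\bar f(\gv)=\EE\bar f(\xiv)=\EE f(\xiv).
\]
Thus $\gv$ is standard Gaussian. By \eqref{defg}, the left-hand side of \eqref{dist} equals
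\[
\norm{\Pm_0\gam-\Pm_0\zev}^2+\sum_{j=1}^k\bigl(\norm{\Pm_j\gam}-\norm{\Pm_j\zev}\bigr)^2
\le2\norm{\Pm_0\gam}^2+2\norm{\Pm_0\zev}^2+\sum_{j=1}^k\Bigl|\norm{\Pm_j\gam}^2-\norm{\Pm_j\zev}^2\Bigr| .
\]
Comparing each squared length with $\tau\phi_N(\Pm_j)$ gives \eqref{dist}.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
Apply Lemma~\ref{conc} to $f_i=\vv_i^\top(\Gm-\Dm^{-1})\uv_i$. By \eqref{first}, their means tend to zero uniformly in $i$. Hence $\max_i|f_i|$ is negligible, and Lemma~\ref{reduction} gives \eqref{maxlaw}. The normalized trace in \eqref{tracelaw} equals $N^{-q}\sum_i\lambda_if_i$, whose modulus is at most $\max_i|\lambda_i|\cdot\max_i|f_i|$. \qed

\subsection{Proof of Theorem~\ref{th2}}
We first construct $\gv_N$. This step applies to arbitrary fixed positive definite $\Am,\Bm$ and any fixed unit vector $\uv$.

Let $\Bm'$ be obtained from $\Bm$ by rounding each eigenvalue up to a multiple of $N^{-1/2}$, keeping the eigenvectors. Define $\Gam'$ by \eqref{defs} with $\Bm'$ in place of $\Bm$, and put $\gam\doteq\Gam'\uv$. Let $V_1,\dots,V_k$ be the eigenspaces of $\Bm'$, in increasing order of the eigenvalues, and set
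\[
W_j\doteq V_j\cap\uv^\perp\quad(1\le j\le k),\qquad W_0\doteq(W_1\oplus\dots\oplus W_k)^\perp .
\]
Then $\uv\in W_0$. Since $\dim W_j\ge\dim V_j-1$, we also have $\dim W_0\le k$.

The symmetric matrix $\Bm'$ acts as a scalar on each of $W_1,\dots,W_k$, and therefore preserves $W_0$. So every $\Um\in\mathcal U$ commutes with $\Bm'$ and fixes $\uv$. Replacing $\Om$ by $\Om\Um^\top\eqd\Om$ then turns $\Gam'$ into $\Um\Gam'\Um^\top$ and $\gam$ into $\Um\gam$. Thus Lemma~\ref{coupling} applies, and we let $\gv_N$ be the vector \eqref{defg}.

The matrices $\Bm'$ and $\Pm_j$ are Borel functions of $(\Bm,\uv)$, so $\gv_N$ is a Borel function of $(\Am,\Bm,\uv,\Om,\xiv)$. It is standard Gaussian for every fixed value of $(\Am,\Bm,\uv)$. For random data it is therefore standard Gaussian and independent of $(\Am,\Bm,\uv)$.

By Lemma~\ref{reduction}, it remains to show that $\norm{\Gam\uv-\sqrt{\tau/N}\,\gv_N}$ is negligible for admissible data. Since $\norm{\Bm'-\Bm}\le N^{-1/2}$, the data $(\Am,\Bm',\uv)$ are also admissible, with the same limiting laws, and
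\[
\norm{\Gam\uv-\gam}\le\norm{\Gam-\Gam'}=\cO(N^{-1/2}).
\]
Moreover $k\le M\sqrt N+1$, so $\phi_N(\Pm_0)\to0$ and $\log|\mathcal T|=o(N)$. In view of \eqref{dist}, we need only check that $S(\gam)$ and $S(\zev)$ are negligible.

For $S(\gam)$, use \eqref{defS} and apply Lemma~\ref{conc} to the functions
\[
f_{\Tm}=\uv^\top\Gam'\Tm\Gam'\uv-\tau\phi_N(\Tm),\qquad\Tm\in\mathcal T .
\]
Their means tend to zero uniformly, by \eqref{second} for $(\Am,\Bm')$.

For $S(\zev)$, diagonalize $\Tm\in\mathcal T$. Then $\zev^\top\Tm\zev-\tau\phi_N(\Tm)$ has the law of $\tau N^{-1}\sum_{i\le N}\pm(\xi_i^2-1)$, with fixed signs and independent standard normal $\xi_i$. For $|s|\le1/4$ we have $\EE e^{s(\xi_i^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Chernoff's bound with $s=\epsilon/4$ and a union bound give
\[
\PP\bigl(S(\zev)>\tau\epsilon\bigr)\le2^{k+1}e^{-N\epsilon^2/8},\qquad0<\epsilon\le1 .
\]
So $S(\zev)$ is negligible as well. \qed

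\section{Proof of Proposition~\ref{moments}}\label{sec:moments}

\subsection{The First Moment}
The next lemma follows \cite{PV,Kargin}. It does not ask $\Bm$ to have a limiting eigenvalue distribution, which will let us perturb $\Bm$ in any direction.

\begin{lemma}\label{subord}
Let $\Am$ and $\Bm$ be deterministic symmetric matrices with spectra in a fixed interval $[m,M]\subset(0,\infty)$, and let the eigenvalue distribution of $\Am$ converge to $\FA$. Put $\chi_N\doteq\EE\phi_N(\Gm)$. For large $N$, the number $\chi_N$ stays in a compact subset of $(0,\mu)$, we have $\RA(-\chi_N)\ge m-o(1)$, and
\[
\EE\Gm=\bigl(\Bm+\RA(-\chi_N)\Id\bigr)^{-1}+o(1).
\]
\end{lemma}
\begin{proof}
For an antisymmetric matrix $\Xm$ we have $e^{-t\Xm}\At e^{t\Xm}\eqd\At$. Differentiating $\EE(e^{-t\Xm}\At e^{t\Xm}+\Bm)^{-1}$ at $t=0$ gives
\begin{equation}\label{inv}
\EE[\Gm\Xm\At\Gm]=\EE[\Gm\At\Xm\Gm].
\end{equation}
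Take $\Xm=\ev_i\ev_j^\top-\ev_j\ev_i^\top$, where the $\ev_i$ are the standard basis vectors. Multiply \eqref{inv} on the left by $\ev_i^\top$ and sum over $i$, using
\[
\sum_i\ev_i^\top\Ym(\ev_i\ev_j^\top-\ev_j\ev_i^\top)\Zm=\ev_j^\top\bigl(\tr(\Ym)\Zm-\Ym^\top\Zm\bigr)
\]
for $(\Ym,\Zm)=(\Gm,\At\Gm)$ and $(\Gm\At,\Gm)$. Since $j$ is arbitrary, we obtain
\begin{equation}\label{SD}
\EE\bigl[\phi_N(\Gm)\At\Gm-\phi_N(\At\Gm)\Gm\bigr]=\frac1N\,\EE\bigl[\Gm\At\Gm-\At\Gm^2\bigr]=\cO(N^{-1}).
\end{equation}

Now set
\[
a\doteq\frac{\EE\phi_N(\At\Gm)}{\chi_N},\qquad b\doteq\frac{\EE\phi_N(\Bm\Gm)}{\chi_N}.
\]
We have $a,b\in[m,M]$ because $\Gm$ is positive definite, and $a+b=1/\chi_N$ because $\At\Gm+\Bm\Gm=\Id$. In particular $\chi_N\ge1/(2M)$. By the first part of Lemma~\ref{conc}, whose proof uses only the spectral bounds, the two traces in \eqref{SD} may be replaced by their means at a cost of $\cO(N^{-1/2})$. This gives $\EE[\At\Gm]=a\,\EE\Gm+o(1)$. Substituting $\At\Gm=\Id-\Bm\Gm$, we find
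\begin{equation}\label{sideB}
\EE\Gm=(\Bm+a\Id)^{-1}+o(1).
\end{equation}

To identify $a$, apply \eqref{sideB} to $\Om\Gm\Om^\top=(\Om\Bm\Om^\top+\Am)^{-1}$. Here $\Am$ and $\Bm$ have exchanged roles, and $b$ takes the place of $a$. Taking normalized traces,
\[
\chi_N=\phi_N\bigl((\Am+b\Id)^{-1}\bigr)+o(1)=s_{\Am}(-b)+o(1).
\]
The last step holds because the functions $y\mapsto\phi_N((\Am+y\Id)^{-1})$ are uniformly Lipschitz on $[m,M]$ and converge pointwise to $s_{\Am}(-y)$, hence uniformly. The set $s_{\Am}([-M,-m])$ is compact in $(0,\mu)$, and $z_{\Am}$ is uniformly continuous on a compact neighborhood of it. For large $N$, the number $\chi_N$ lies in this neighborhood and $z_{\Am}(\chi_N)=-b+o(1)$. Therefore
\[
\RA(-\chi_N)=z_{\Am}(\chi_N)+\frac1{\chi_N}=a+o(1),
\]
and \eqref{sideB} completes the proof.
\end{proof}

Return to admissible data. The asymptotic freeness theorem (\cite{Voiculescu}, and \cite{CS} for the orthogonal group) states that, for deterministic symmetric matrices $\Am,\Bm$ with bounded norms and limiting eigenvalue distributions $\FA,\FB$,
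\[
\EE\phi_N\bigl(p(\Om^\top\Am\Om+\Bm)\bigr)\to\int p\,\mathrm d(\FA\boxplus\FB)\qquad\text{for every polynomial }p .
\]
The spectrum of $\At+\Bm$, and hence the support of $\mathrm F$, lies in $[2m,2M]$. Uniform polynomial approximation of $x^{-1}$ and $x^{-2}$ on this interval gives
\begin{equation}\label{limits}
\EE\phi_N(\Gm)\to\chi,\qquad\EE\phi_N(\Gm^2)\to\eta .
\end{equation}
Lemma~\ref{subord} now yields $0<\chi<\mu$, $z^\star\le-m$ and \eqref{first}.

\subsection{The Second Moment}
Let $\Hm$ be a bounded sequence of symmetric matrices, and put $\kappa(\Hm)\doteq\EE\phi_N(\Gm\Hm\Gm)$. We claim that
\begin{equation}\label{two}
\Dm\,\EE[\Gm\Hm\Gm]\,\Dm=\Hm+r\,\kappa(\Hm)\Id+o(1).
\end{equation}
Fix a small $t>0$, so that the spectra of $\Bm+t\Hm$ lie in $[m/2,2M]$, and let $\Gm_t\doteq(\At+\Bm+t\Hm)^{-1}$. Below, $o(1)$ refers to $N\to\infty$ at fixed $t$, and the constants in $\cO(t^2)$ depend on neither $N$ nor $t$.

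We compute $\EE\Gm_t$ in two ways. The expansion $\Gm_t=\Gm-t\Gm\Hm\Gm+\cO(t^2)$, together with \eqref{first} and \eqref{limits}, gives
\begin{align}
\EE\Gm_t&=\Dm^{-1}-t\,\EE[\Gm\Hm\Gm]+\cO(t^2)+o(1),\label{wayone}\\
\EE\phi_N(\Gm_t)&=\chi-t\kappa(\Hm)+\cO(t^2)+o(1).\notag
\end{align}
By the second line and Taylor's formula at $-\chi$,
\[
\RA\bigl(-\EE\phi_N(\Gm_t)\bigr)=-z^\star+tr\,\kappa(\Hm)+\cO(t^2)+o(1).
\]
Lemma~\ref{subord}, applied to $\Bm+t\Hm$, therefore gives
\begin{equation}\label{waytwo}
\EE\Gm_t=\Dm^{-1}-t\,\Dm^{-1}\bigl(\Hm+r\,\kappa(\Hm)\Id\bigr)\Dm^{-1}+\cO(t^2)+o(1).
\end{equation}
Subtract \eqref{waytwo} from \eqref{wayone}, divide by $t$, and let first $N\to\infty$ and then $t\to0$. This proves \eqref{two}.

We use \eqref{two} twice. For $\Hm=\Id$ we have $\kappa(\Id)\to\eta$ by \eqref{limits}, so
\begin{equation}\label{square}
\Dm\,\EE[\Gm^2]\,\Dm=(1+\eta r)\Id+o(1).
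\end{equation}
Next take $\Hm=\Dm\Tm\Dm$, where $\Tm$ is any sequence of symmetric matrices with $\norm{\Tm}\le1$. By cyclicity of the trace and \eqref{square},
\[
\kappa(\Hm)=\phi_N\bigl(\Tm\,\Dm\,\EE[\Gm^2]\,\Dm\bigr)=(1+\eta r)\phi_N(\Tm)+o(1).
\]
Since $\Dm\Gm\Dm=\Dm+\Gam$ and $\tau=r(1+\eta r)$, equation \eqref{two} becomes
\[
\EE\bigl[(\Dm+\Gam)\Tm(\Dm+\Gam)\bigr]=\Dm\Tm\Dm+\tau\phi_N(\Tm)\Id+o(1).
\]
The cross terms are $o(1)$, because $\EE\Gam=o(1)$ by \eqref{first}. Hence $\EE[\Gam\Tm\Gam]=\tau\phi_N(\Tm)\Id+o(1)$. Choosing, for each $N$, a matrix $\Tm$ that attains the supremum in \eqref{second} completes the proof of Proposition~\ref{moments}. \qed

\section{Outlook}\label{sec:outlook}
The outlook of \cite{CO} raises the question of a deterministic equivalent for the squared inverse. One follows from \eqref{square} and Lemmas~\ref{reduction} and~\ref{conc}: under the hypotheses of Theorem~\ref{th1},
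\[
\lim_{N\to\infty}\,\max_{i\le n_N}\Bigl|\vv_i^\top\bigl[(\Om^\top\Am\Om+\Bm)^{-2}-(1+\eta r)(\Bm-z^\star\Id)^{-2}\bigr]\uv_i\Bigr|\aseq0 .
\]

Our argument does not recover the finite-time description of the iterates in \cite[Proposition~1]{CO}, which is of independent interest. It uses positivity to keep $\Gm$, $a$ and $b$ bounded, and it uses exact Haar invariance in both \eqref{inv} and the coupling. Spectral parameters close to the spectrum and structured substitutes for $\Om$, such as randomly signed Hadamard matrices, would need further ideas.

\end{document}
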